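# FREDCHO: Finite-Time Robust Exact Dynamic Consensus of High Order by Sharing Only the Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies dynamic consensus when each agent may transmit only its current estimate. In this setting, the EDCHO protocol is exact in finite time but needs a coordinated initialization, whereas REDCHO needs none but converges only asymptotically. We show that neither concession is necessary. Consider connected undirected networks of known maximal size, and signals whose differences have known bounds up to derivative order $m+1$. We give a time-invariant protocol that obtains the average and its first $m$ derivatives exactly in finite time, from every initial state and despite bounded matched disturbances. Still sharing only the estimate, it extends to the zero of a strongly monotone sum of smooth, Lipschitz, time-varying maps with known bounds. We also prove a converse. Among smooth increasing means in which each agent has influence $O(1/n)$, those computable without initialization by diffusive coupling of the estimates are exactly the minimizers of sums of strongly convex losses, on each compact range of inputs. All results concern noise-free continuous time.

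## 1. Introduction

In dynamic consensus, a group of agents must reproduce an aggregate of their local time-varying signals, usually the average, by communicating with their neighbors [4]. The result is normally passed to a local controller or estimator. It should therefore become exact after a known time, and become exact again after an agent joins, leaves or restarts.

Linear protocols leave a residual error for general signals [4]. First order sliding modes remove it in finite time when the internal states initially sum to zero [6]. This condition can be dropped if the agents also exchange an internal variable or maintain a common variable on each link [4, 5]. Aldana-López, Aragüés and Sagüés introduced EDCHO [2], which obtains the average and any number of its derivatives in finite time while transmitting only the scalar estimate, again under a zero-sum initialization. Their REDCHO protocol [1] removes the initialization by adding a linear leakage. Its convergence was proved semi-globally in [1] and, for suitable leakage rates, globally in [3].

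However, the finite-time statements of [1, 3] concern only the *disagreement* between agents. The mean $\bar x$ of the REDCHO states obeys a linear equation $\dot{\bar x}=\Gamma\bar x$. If $\bar x(0)\ne0$, the agents agree in finite time on a wrong signal, whose error only decays exponentially. A constant bias in one agent's last integrator makes the error permanent. Replacing the leakage by a finite-time nonlinearity does not repair this. The individual states do not tend to zero, and it is linearity that turns a vanishing total leakage into a vanishing sum of states. Moreover, once the agents agree, the messages they receive only repeat their own estimate.

We propose Finite-time REDCHO (FREDCHO), which removes the common error in finite time without additional communication. Each agent integrates the difference between its state and the discontinuous coupling it receives. These integrals are never transmitted, yet they acquire a common sign in finite time. Their mean then drives an exact differentiator, spread over the network, which cancels the common error. We prove three results.

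1. For every order $m$ and the class of signals of [1], FREDCHO is exact in finite time from every initial state and rejects bounded matched disturbances (Theorem 5). The recovery time after isolated network changes can be prescribed (Corollary 6).
2. Sharing only the estimate also suffices to track the zero of a smooth strongly monotone sum of local maps (Theorem 8). This covers time-varying distributed optimization without initialization, and without the Hessians and time derivatives of gradients used in [12].
3. Within a class of regular means, no diffusive protocol that shares only its estimate can compute anything else, even asymptotically and for constant inputs (Theorem 10). Without the restriction to estimates, anonymous networks can compute a much larger class of functions [13].

To our knowledge, the first result is new even for $m=0$.

### 1.1 Notation

A bar denotes the mean over the agents, $|\cdot|$ the Euclidean norm, $\mathbb B$ the closed unit ball and $\operatorname{co}$ the convex hull. For $\alpha>0$, let $\lceil v\rfloor^\alpha=|v|^\alpha\operatorname{sign}(v)$. Let $\lceil v\rfloor^0=\operatorname{sign}(v)$, with $\lceil 0\rfloor^0=[-1,1]$. Both act componentwise on vectors. We also use $\lceil v\rfloor_2^\alpha=|v|^{\alpha-1}v$, with $\lceil0\rfloor_2^0=\mathbb B$.

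Solutions are absolutely continuous and satisfy the equations almost everywhere for some measurable selection of the set-valued terms. Each link has one selection, which is used with opposite signs at its two ends and in every equation where it occurs. This includes all Filippov solutions [17], and our statements hold for every solution.

A property holds *in uniform finite time* if it holds for all $t\ge T$, where $T$ depends only on the design data and on a bound for the initial state.

## 2. Problem statement

The network is a connected undirected graph $\mathcal G$ with $n\le N$ nodes, adjacency entries $a_{ij}\in\{0,1\}$ and incidence matrix $D$. The bound $N\ge2$ is known, but $\mathcal G$ and $n$ are not. Fix an order $m\ge0$. Agent $i$ has a signal $u_i(t)$, produces outputs $y_{i,0},\dots,y_{i,m}$, and transmits only $y_i:=y_{i,0}$. An unknown measurable disturbance $\delta_i(t)$ acts on its dynamics.

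**Definition 1.** A protocol achieves *finite-time robust exact dynamic consensus* if, from every initial state,
$$
y_{i,\mu}(t)=\bar u^{(\mu)}(t),\qquad 1\le i\le n,\quad 0\le\mu\le m, \tag{1}
$$
in uniform finite time.

**Assumption 1.** Each $u_i^{(m)}$ is locally absolutely continuous. For a known $L$, almost everywhere, $|\delta_i|\le L$ and $|u_i^{(\mu)}-\bar u^{(\mu)}|\le L$ for $0\le\mu\le m+1$.

**Remark 1.** The assumption in [1] bounds a Hurwitz differential polynomial of degree $m+1$ applied to $u_i-\bar u$. Up to the value of $L$, it describes the same signals. The average itself may be unbounded.

## 3. FREDCHO

Let $r_\mu=m+1-\mu$. Let $\Gamma\in\mathbb R^{(m+1)\times(m+1)}$ have diagonal $-r_0,\dots,-r_m$, ones on the superdiagonal and zeros elsewhere. Put $B=[0,\dots,0,1]^T$ and $C=[1,0,\dots,0]$. Agent $i$ has states $x_i,\eta_i\in\mathbb R^{m+1}$ and $w_i\in\mathbb R$. Its outputs and coupling terms are
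$$
y_{i,\mu}=u_i^{(\mu)}-C\Gamma^\mu x_i,\qquad 
f_{i,\mu}=k_\mu\sum_{j=1}^n a_{ij}\lceil y_i-y_j\rfloor^{r_{\mu+1}/r_0},\qquad 0\le\mu\le m. \tag{2}
$$
With $f_i=[f_{i,0},\dots,f_{i,m}]^T$ and $s_i\in\lceil w_i\rfloor^0$, the protocol is
$$
\begin{aligned}
\dot x_i&=\Gamma x_i+f_i+B(\delta_i-Ks_i),\\
\dot w_i&=-(m+2)w_i+x_{i,0}+\eta_{i,0}-\ell_0\lceil w_i\rfloor^{\frac{r_0}{m+2}}-\Lambda f_{i,m},\\
\dot\eta_{i,\mu}&=-r_\mu\eta_{i,\mu}+\eta_{i,\mu+1}-\ell_{\mu+1}\lceil w_i\rfloor^{\frac{r_{\mu+1}}{m+2}},\qquad 0\le\mu<m,\\
\dot\eta_{i,m}&=-\eta_{i,m}+\phi(\eta_i).
\end{aligned} \tag{3}
$$
The gains and the bounded feedback $\phi$ are chosen in Section 4 and are the same for all agents. The right-hand side grows at most linearly, so solutions exist for all $t\ge0$. As in [1], derivatives of $u_i$ appear only in the outputs with $\mu\ge1$.

For $K=0$ and $\delta_i=0$, the first line of (3) is REDCHO. The variable $w_i$ compares $x_{i,0}$ with $\Lambda f_{i,m}$. Since the couplings sum to zero, $\bar w$ is driven by the common error $\bar x_0$. Integrating a residual before differentiating it is an idea from filtering differentiators [10].

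A differentiator needs a correction at every level of its chain. Applying these corrections to $x_i$ would destroy the agreement, so the lower ones are stored in $\eta_i$, which $\phi$ later empties. Section 7 shows that (2)–(3) satisfies Definition 1.

## 4. Towards convergence of FREDCHO

The analysis reduces (3) to three chains of integrators.

**Lemma 1.**

*(i) Given $N$ and $\bar L$, there are $k_0,\dots,k_m>0$ with the following property. For every connected graph with $n\le N$ nodes and every measurable input $Z_{m+1}(t)\in\mathbb 1^\perp\cap[-\bar L,\bar L]^n$, the solutions $Z_\mu\in\mathbb 1^\perp$ of*
$$
\dot Z_\mu=-r_\mu Z_\mu+Z_{\mu+1}-k_\mu D\lceil D^TZ_0\rfloor^{r_{\mu+1}/r_0},\qquad 0\le\mu\le m,
$$
*vanish in uniform finite time.*

*(ii) Given an integer $q\ge0$ and $\beta\ge1$, there are $\ell_0,\dots,\ell_q>0$, with $\ell_q=1$, such that the solutions of*
$$
\dot\xi_\mu\in-(q+1-\mu)\xi_\mu+\xi_{\mu+1}-\ell_\mu\,[1/\beta,\beta]\,\lceil\xi_0\rfloor^{\frac{q-\mu}{q+1}},\qquad 0\le\mu\le q,
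$$
*where $\xi_{q+1}=0$, vanish in uniform finite time.*

*(iii) There is a feedback with $|\phi|\le1$ such that the solutions of $\dot\eta=\Gamma\eta+B\phi(\eta)$ vanish in uniform finite time.*

For a single graph and $m\ge1$, part (i) is [3, Corollary 2]. Part (ii) is Levant's differentiator [7] with arbitrarily large time-varying uncertainty in all its gains. Part (iii) follows from [9]. Proofs are in Appendix B.

The gains are chosen in the following order. Set
$$
L_1=\big((m+2)!+2\big)L,\qquad K=2N(L_1+1). \tag{4}
$$
Take $k_\mu$ from (i) with $\bar L=L_1+2K$. Take $\ell_\mu$ from (ii) with $q=m+1$ and $\beta=2K$, and take $\phi$ from (iii). Finally, take $\Lambda\ge H+1$, where $H$ is the constant of Lemma 3, which does not depend on $\Lambda$. Assumption 1 and this choice are in force in Sections 5 and 6.

## 5. Convergence of the consensus error

Define $\omega_{i,0}=u_i-\bar u$ and $\omega_{i,\mu+1}=\dot\omega_{i,\mu}+r_\mu\omega_{i,\mu}$ for $0\le\mu\le m$. These signals have zero mean and are bounded by $L\prod_{\mu=0}^m(1+r_\mu)=(m+2)!\,L$. Put
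$$
\omega_i=[\omega_{i,0},\dots,\omega_{i,m}]^T,\qquad d_i=\omega_{i,m+1}-\delta_i+\bar\delta .
$$
Then $\bar d=0$ and $|d_i|\le L_1$.

**Lemma 2.** *For every $\Lambda>0$, in uniform finite time,*
$$
x_i=\omega_i+\bar x,\qquad y_{i,\mu}=\bar u^{(\mu)}-C\Gamma^\mu\bar x, \tag{5}
$$
*and, almost everywhere,*
$$
f_{i,m}=d_i+K(s_i-\bar s). \tag{6}
$$

*Proof.* The couplings are antisymmetric, so $\bar f=0$ and
$$
\dot{\bar x}=\Gamma\bar x+B(\bar\delta-K\bar s). \tag{7}
$$
Let $z_i=\omega_i-x_i+\bar x$. Then $\bar z=0$ and $z_{i,0}=y_i-\bar y$. Since $\dot\omega_i=\Gamma\omega_i+B\omega_{i,m+1}$,
$$
\dot z_i=\Gamma z_i-f_i+B\big(d_i+K(s_i-\bar s)\big).
$$
This is the system of Lemma 1(i), with a zero-mean input bounded by $L_1+2K$. Hence all $z_i$ vanish in uniform finite time, and the last row then gives (6). Finally, $C\Gamma^\mu B=0$ for $\mu<m$ implies $C\Gamma^\mu\omega_i=u_i^{(\mu)}-\bar u^{(\mu)}$ for $\mu\le m$, which gives (5). ∎

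Identity (6) is what the design exploits. After agreement, the coupling received by an agent contains the network-wide mean $\bar s$ of signals that nobody transmits.

## 6. Convergence of the consensus component

Call $w=[w_1,\dots,w_n]^T$ *mixed* if it has both a positive and a negative entry.

**Lemma 3.** *There is a constant $H$, depending only on $m,N,L$ and the $\ell_\mu$, such that for every $\Lambda\ge H+1$ the following holds in uniform finite time. The vector $w$ is not mixed, and $\bar s\operatorname{sign}(\bar w)\ge1/2$ at almost every time at which $\bar w\ne0$.*

*Proof.* We start from the time given by Lemma 2. The state at that time is uniformly bounded, because the equations for $(z,\bar x,w,\eta)$ have bounded inputs and at most linear growth. By (6),
$$
\dot w_i=h_i-\Lambda\big(d_i+K(s_i-\bar s)\big), \tag{8}
$$
where
$$
h_i=-(m+2)w_i-\ell_0\lceil w_i\rfloor^{\frac{r_0}{m+2}}+x_{i,0}+\eta_{i,0}.
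$$
An absolutely continuous function has zero derivative almost everywhere on its zero set. Hence, for almost every $t$, we have $\frac{d}{dt}|w_i|=\hat s_i\dot w_i$ for *every* $\hat s_i\in\lceil w_i\rfloor^0$.

If $w$ is not mixed, choose all $\hat s_i$ equal. The terms with $\Lambda$ then cancel in the sum over $i$. If $w$ is mixed, choose $\hat s_i=s_i$. In that case $\sum_i(s_i-\bar s)^2\ge(1-\bar s)^2+(1+\bar s)^2\ge2$, so
$$
\sum_i s_i\big(d_i+K(s_i-\bar s)\big)\ge 2K-NL_1\ge K .
$$
In both cases,
$$
\frac{d}{dt}\|w\|_1\le\sum_i\hat s_ih_i-\Lambda K\,\mathbf 1_{\{w\text{ mixed}\}}. \tag{9}
$$

*A bound independent of $\Lambda$.* By (5), $|x_{i,0}|\le L+|\bar x_0|$. Therefore
$$
\sum_i\hat s_ih_i\le-\|w\|_1+NL+n|\bar x_0|+\sum_i|\eta_{i,0}|.
$$
Consider
$$
V=\|w\|_1+\sum_{\mu=0}^m2^{\mu+1}\Big(n|\bar x_\mu|+\sum_i|\eta_{i,\mu}|\Big).
$$
Differentiate using (3), (7) and (9). The $\mu$-th bracket appears with coefficient at most $2^\mu-r_\mu2^{\mu+1}\le-2^\mu$. The remaining inputs are either bounded or are powers of $|w_i|$ with exponent at most $m/(m+2)$. Thus
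$$
\dot V\le-\tfrac12V+c\big(1+V^{m/(m+2)}\big),
$$
where $c$ depends only on $m,N,L$ and the $\ell_\mu$. Consequently, in uniform finite time, $V$ is below a constant that depends only on these data, and so is every $|h_i|$. Let $H$ be the resulting bound on $|h_i|$.

*Agreement of signs.* The function $\Omega=\|w\|_1-|\sum_iw_i|$ is nonnegative, and it is positive exactly when $w$ is mixed. Since $\sum_i\dot w_i=\sum_ih_i$, inequality (9) gives
$$
\dot\Omega\le2NH-\Lambda K\le-2N\qquad\text{almost everywhere on }\{\Omega>0\}.
$$
Hence $\Omega=0$ in uniform finite time.

*The mean sign.* From then on, suppose $\bar w>0$. Every agent has $w_i\ge0$. Those with $w_i>0$, of which there is at least one, have $s_i-\bar s=1-\bar s\ge0$. Those with $w_i=0$ have $\dot w_i=0$ almost everywhere, so (8) gives
$$
|s_i-\bar s|\le\frac{L_1+H/\Lambda}{K}\le\frac1{2N}.
$$
Since $\sum_i(s_i-\bar s)=0$, we obtain $1-\bar s\le1/2$. The case $\bar w<0$ is symmetric. ∎

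The $w_i$ need not agree in value. A common sign is enough to compare the mean of their powers with the power of their mean.

**Lemma 4.** *In uniform finite time, $w_i=0$ and $\eta_i=0$ for all $i$, and $\bar x=0$.*

*Proof.* We start from the time given by Lemma 3. Let $\xi_0=\bar w$ and $\xi_{\mu+1}=\bar x_\mu+\bar\eta_\mu$ for $0\le\mu\le m$. Averaging (3) gives
$$
\begin{aligned}
\dot\xi_\mu&=-(m+2-\mu)\xi_\mu+\xi_{\mu+1}-\frac{\ell_\mu}{n}\sum_i\lceil w_i\rfloor^{\frac{m+1-\mu}{m+2}},\qquad 0\le\mu\le m,\\
\dot\xi_{m+1}&=-\xi_{m+1}-\Big(K\bar s-\bar\delta-\frac1n\sum_i\phi(\eta_i)\Big).
\end{aligned} \tag{10}
$$
As $w$ is not mixed, subadditivity and concavity of $v\mapsto v^\alpha$ on $[0,\infty)$ give
$$
\frac1n\sum_i\lceil w_i\rfloor^\alpha\in[1/N,1]\,\lceil\bar w\rfloor^\alpha,\qquad 0<\alpha<1 .
$$
The last bracket in (10) has absolute value at most $K+L+1\le2K$. By Lemma 3, when $\bar w\ne0$ it has the sign of $\bar w$ and absolute value at least $K/2-L-1\ge1$.

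Thus $\xi$ solves the inclusion of Lemma 1(ii) with $q=m+1$ and $\beta=2K\ge N$, and it vanishes in uniform finite time. A vector that is not mixed and has zero mean is zero, so $w=0$ from then on. Each $\eta_i$ then satisfies $\dot\eta_i=\Gamma\eta_i+B\phi(\eta_i)$ and vanishes in uniform finite time by Lemma 1(iii). Finally, $\bar x_\mu=\xi_{\mu+1}-\bar\eta_\mu=0$. ∎

## 7. Convergence of FREDCHO

We can now state the main result.

**Theorem 5.** *Given $m\ge0$, $N\ge2$ and $L$, choose the gains as in Section 4. Then, on every connected undirected graph with at most $N$ nodes, and for all signals and disturbances satisfying Assumption 1, the protocol (2)–(3) achieves finite-time robust exact dynamic consensus.*

*More precisely, for each $R$ there is a time $T(R)$, independent of the graph, the signals and the disturbances, with the following property. If all entries of the initial state lie in $[-R,R]$, then for $t\ge T(R)$ identity (1) holds and $(x_i,w_i,\eta_i)=(\omega_i,0,0)$.*

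*Proof.* Combine (5) with Lemma 4. ∎

Since no error survives the transient, the result can be applied again after each change of the network.

**Corollary 6.** *Fix $T_c>0$, $R\ge L_1$ and $\theta\ge\max\{1,T(R)/T_c\}$. Multiply the right-hand side of (3) by $\theta$ and use the outputs $y_{i,\mu}=u_i^{(\mu)}-\theta^\mu C\Gamma^\mu x_i$. Suppose that agents and links are added or removed, or states are reset, at times $0=t_0<t_1<\cdots$ with $t_{k+1}-t_k>T_c$. Suppose also that:*

- *between these times the graph is connected, has at most $N$ nodes, and Assumption 1 holds for the agents present;*
- *every initial, new or reset state has entries in $[-R,R]$.*

*Then (1) holds for the current agents on every interval $[t_k+T_c,t_{k+1})$.*

*Proof.* In the time variable $\theta t$ the protocol is (2)–(3), and Assumption 1 persists because $\theta\ge1$. If the state at $t_k$ has entries in $[-R,R]$, Theorem 5 gives (1) from time $t_k+T(R)/\theta$ on. It also bounds all states by $L_1\le R$ from then until $t_{k+1}$. The claim follows by induction. ∎

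No agent has to detect these events or announce its departure.

## 8. Tracking the zero of a monotone sum

Now let agent $i$ be able to evaluate a map $g_i(\cdot,t):\mathbb R^p\to\mathbb R^p$ at one point at each time. The target is the solution $y^*(t)$ of $\sum_ig_i(y,t)=0$. When the $g_i$ are gradients of local costs, this is the minimizer of the total cost.

**Assumption 2.** The $g_i$ are of class $C^{m+1}$ in $(y,t)$ and $M$-Lipschitz in $y$, and
$$
(y-y')^T\big(\bar g(y,t)-\bar g(y',t)\big)\ge\sigma|y-y'|^2
$$
for known $M,\sigma>0$. For each $R$, their partial derivatives of orders $0,\dots,m+1$ have known bounds on $\{|y|\le R,\ t\ge0\}$.

The individual maps need not be monotone. The zero $y^*$ exists, is unique, and satisfies $|y^*|\le|\bar g(0,t)|/\sigma\le R_0$ for a known $R_0$. By the implicit function theorem, its first $m+1$ derivatives have a known bound $L_*$.

Each agent runs (2)–(3) on each of the $p$ coordinates, with $u_i$ replaced by
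$$
\hat u_i=\hat y_{i,0}-\tau g_i(\hat y_{i,0},t),\qquad \tau=\frac{\sigma}{2M^2}. \tag{11}
$$
Only the transmitted output $y_i=\hat u_i-x_{i,0}\in\mathbb R^p$ of (2) is used. Let $v_i$ be its projection onto $R_0\mathbb B$. The signal $\hat y_{i,0}$ comes from the local filter
$$
\begin{aligned}
\dot\zeta_{i,\mu}&=\zeta_{i,\mu+1}-c_\mu\lceil\zeta_{i,0}-v_i\rfloor^{r_{\mu+1}/r_0}, &\zeta_{i,m+1}&:=0,\\
\pi_{i,\mu+1}&=\zeta_{i,\mu+1}-\lambda_\mu\lceil\hat y_{i,\mu}-\pi_{i,\mu}\rfloor_2^{r_{\mu+1}/r_\mu}, &\pi_{i,0}&:=v_i,\\
\dot{\hat y}_{i,\mu}&=\hat y_{i,\mu+1}, &\hat y_{i,m+1}&:=\pi_{i,m+1},
\end{aligned} \tag{12}
$$
for $0\le\mu\le m$. This is a differentiator followed by a controlled chain of integrators. Its output has bounded derivatives whatever its input, and it turns any strict contraction into exact convergence.

**Lemma 7.** *Given $\vartheta\in(0,1)$, $N$, $R_0$ and $L_*$, there are gains $c_\mu,\lambda_\mu$ and a constant $R_1$ such that the following hold for $n\le N$.*

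*(i) For arbitrary measurable inputs with $|v_i|\le R_0$, the states of (12) are bounded by $R_1$ in uniform finite time.*

*(ii) If $|v_i-y^*|\le\vartheta\max_j|\hat y_{j,0}-y^*|$ for all $i$ and $t$, then $\hat y_{i,\mu}=y^{*(\mu)}$ for all $i$ and $0\le\mu\le m$ in uniform finite time.*

The proof is in Appendix B.

**Theorem 8.** *Under Assumption 2, and with a known bound on the $\delta_i$, there are gains for (2), (3), (11), (12) with the following property. On every connected undirected graph with at most $N$ nodes and from every initial state, all states are bounded and, in uniform finite time,*
$$
y_i(t)=y^*(t),\qquad\hat y_{i,\mu}(t)=y^{*(\mu)}(t),\qquad1\le i\le n,\quad0\le\mu\le m.
$$

*Proof.* Choose the filter gains by Lemma 7 with $\vartheta^2=1-\sigma^2/(2M^2)$. By part (i), and since $|\dot{\hat y}_{i,m}|\le\lambda_m$, the derivatives of $\hat y_{i,0}$ of orders $0,\dots,m+1$ satisfy fixed bounds in uniform finite time. These bounds do not depend on the gains of (3). By the chain rule, the coordinates of the $\hat u_i$ then satisfy Assumption 1 with a known $L$. Design (3) for this $L$.

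Theorem 5 holds for every solution and all admissible signals, including signals generated in closed loop. Hence $y_i=\frac1n\sum_j\hat u_j$ in uniform finite time.

From then on, let $e_j=\hat y_{j,0}-y^*$ and $\varsigma^2=\frac1n\sum_j|e_j-\bar e|^2$. Omitting $t$,
$$
y_i-y^*=\bar e-\tau\big(\bar g(y^*+\bar e)-\bar g(y^*)\big)-\frac\tau n\sum_j\big(g_j(y^*+e_j)-g_j(y^*+\bar e)\big).
$$
By Assumption 2 and the Cauchy–Schwarz inequality,
$$
\begin{aligned}
|y_i-y^*|&\le\sqrt{1-2\tau\sigma+\tau^2M^2}\;|\bar e|+\tau M\varsigma\\
&\le\sqrt{1-2\tau\sigma+2\tau^2M^2}\,\sqrt{|\bar e|^2+\varsigma^2}\;\le\;\vartheta\max_j|e_j| .
\end{aligned}
$$
The projection does not increase the distance to $y^*$, so Lemma 7(ii) applies. Once all $e_j$ vanish, the last inequality gives $y_i=y^*$. Boundedness follows from Lemma 7(i) and Theorem 5. ∎

## 9. The means that can be tracked

We now show that, for regular scalar statistics, Theorem 8 reaches the limit of this form of communication.

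A *diffusive protocol* is a system
$$
\dot\chi_i\in F\Big(\chi_i,u_i,\sum_ja_{ij}\varphi_{ij}\Big),\qquad y_i=Y(\chi_i,u_i)\in\mathbb R,\qquad(\varphi_{ij},\varphi_{ji})\in\Phi(y_i,y_j),
$$
in which $(0,0)\in\Phi(c,c)$ for all $c$. In other words, a link between two agents that agree is allowed to have no effect. The states $\chi_i$ and the link signals $\varphi_{ij}$ may have any finite dimension. We require that $Y$ be continuous and that, for constant inputs, the network inclusion be regular in the sense of Appendix A. EDCHO, REDCHO and the protocols above, with $p=1$ and $\delta_i=0$, are diffusive.

A *regular mean* on an open interval $I$ is a family of smooth symmetric functions $\mathcal M:I^n\to I$, $n\ge1$, such that $\mathcal M(c,\dots,c)=c$ and, for each compact interval $J\subset I$,
$$
0<\partial_i\mathcal M\le C_J/n\quad\text{on }J^n, \tag{13}
$$
with $C_J$ independent of $n$. For tuples $A,A'$, consider the property
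$$
\mathcal M(A)=\mathcal M(A')=c\quad\Longrightarrow\quad\mathcal M(A,A')=c. \tag{14}
$$
Conditions of this type characterize quasideviation means [14] and elicitable statistics [15]. The next lemma is a smooth version of those results. The multiplier in its last step follows an idea of [16].

**Lemma 9.** *Let a regular mean satisfy (14). For every compact interval $J\subset I$ there is a smooth $\psi:J\times\mathbb R\to\mathbb R$, with $\partial_y\psi$ between two positive constants, such that*
$$
\sum_{i=1}^n\psi\big(u_i,\mathcal M(u)\big)=0\qquad\text{for all }n\text{ and }u\in J^n. \tag{15}
$$

*Proof.* *Step 1: cancellation.* Suppose $\mathcal M(A')>c$. Lowering continuously towards $c$ the entries that exceed $c$, we find $A''\le A'$ with $A''\ne A'$ and $\mathcal M(A'')=c$. If $\mathcal M(A)=c$, then $\mathcal M(A,A')>\mathcal M(A,A'')=c$. The case $\mathcal M(A')<c$ is symmetric. Hence
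$$
\text{if }\mathcal M(A)=c,\text{ then}\qquad\mathcal M(A,A')=c\iff\mathcal M(A')=c. \tag{16}
$$

*Step 2: a rate of substitution.* For $a,c\in I$ there is a tuple $A=(b,\dots,b)$ with $\mathcal M(a,A)=c$. Indeed, by (13), $\mathcal M(a,b,\dots,b)\to b$ as the length grows, so the intermediate value theorem applies in $b$. For any $A$ with $\mathcal M(a,A)=c$, we have $\mathcal M(a,c,A)=c$ by (14), and we define
$$
\varrho(a,c)=\frac{\partial_1\mathcal M(a,c,A)}{\partial_2\mathcal M(a,c,A)}>0 .
$$
If $A'$ is another such tuple, symmetry and two applications of (16) give
$$
\mathcal M(s,t,A)=c\iff\mathcal M(s,t,A,a,A')=c\iff\mathcal M(s,t,A')=c .
$$
The two level curves through $(s,t)=(a,c)$ coincide, so $\varrho$ does not depend on $A$. Moreover, $\varrho$ is smooth, since $b$ can be taken locally smooth in $(a,c)$ by the implicit function theorem.

*Step 3: an additive equation.* Let $\psi_0(u,y)=\int_u^y\varrho(a,y)\,da$. We claim that
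$$
\mathcal M(u)=c\iff\sum_i\psi_0(u_i,c)=0. \tag{17}
$$
Suppose $\mathcal M(u)=c$ and $u\ne c\mathbb 1$. The positive and negative parts $u^\pm$ of $u-c\mathbb 1$ are both nonzero. For each $s\in[0,1]$ there is a unique $t(s)\in[0,1]$, smooth in $s$, such that $u(s)=c\mathbb 1+su^+-t(s)u^-$ has mean $c$. This path joins $c\mathbb 1$ to $u$.

By (14), $\mathcal M(u(s),c)=c$. Differentiating in $s$ and dividing by $\partial_{n+1}\mathcal M$ gives $\sum_i\varrho(u_i(s),c)\,u_i'(s)=0$. Thus $\sum_i\psi_0(u_i(s),c)$ keeps its initial value $0$.

If instead $\mathcal M(u)>c$, lower some entries as in Step 1. Since $\psi_0$ is strictly decreasing in $u$, the sum in (17) is negative. Likewise, it is positive when $\mathcal M(u)<c$. This proves (17).

*Step 4: monotonicity in $y$.* Let $J'\subset I$ be a compact interval containing $J$ in its interior. Differentiating $\sum_i\psi_0(u_i,\mathcal M(u))=0$ in $u_1$ gives, for $u\in(J')^n$ and $c=\mathcal M(u)$,
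$$
\frac1n\sum_i\partial_y\psi_0(u_i,c)=\frac{\varrho(u_1,c)}{n\,\partial_1\mathcal M(u)}\ge\varepsilon:=\frac{\min_{J'\times J'}\varrho}{C_{J'}}>0. \tag{18}
$$
Fix $c\in J$, and let $\mathcal K$ be the convex hull of the compact curve $\{(\psi_0,\partial_y\psi_0)(a,c):a\in J\}$. A point $(0,s)\in\mathcal K$ is a limit of averages over tuples of lengths $n_k\to\infty$. The sums of $\psi_0(\cdot,c)$ over these tuples are $o(n_k)$. Since $\psi_0(J',c)$ contains a neighborhood of $0$, appending $o(n_k)$ entries from $J'$ makes the sums exactly zero without changing the limit. By (17) and (18), $s\ge\varepsilon$.

Hence $\mathcal K$ is strictly separated from the ray $\{0\}\times(-\infty,0]$. A separating linear functional is positive on $\mathcal K$ and has a nonnegative second coefficient, which by compactness can be perturbed to be positive. So there is $\kappa$ with $\partial_y\psi_0+\kappa\psi_0>0$ on $J\times\{c\}$.

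This condition is open in $c$ and convex in $\kappa$. A partition of unity gives a smooth $\kappa(y)$ satisfying it for all $y$ near $J$. Then $\psi=e^{\int^y\kappa}\psi_0$ satisfies (15) and has $\partial_y\psi>0$ for $y$ near $J$. To extend $\psi$ to $y\in\mathbb R$, interpolate smoothly outside $J$ between $\partial_y\psi$ and $1$, and integrate. This preserves (15), because $\mathcal M(u)\in J$. ∎

**Theorem 10.** *For a regular mean $\mathcal M$ on $I$, the following are equivalent.*

*(a) For every $N$ and compact interval $J\subset I$, there is a diffusive protocol such that, on every connected graph with at most $N$ nodes and for all constant inputs in $J$, every solution is bounded and $y_i(t)\to\mathcal M(u)$ for all $i$.*

*(b) For every compact interval $J\subset I$, there is $\psi$ as in Lemma 9. Thus $\mathcal M(u)$ minimizes the sum of the strongly convex losses $y\mapsto\int_0^y\psi(u_i,s)\,ds$.*

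*(c) For every $N$, $m$, $L$ and compact interval $J\subset I$, there is a diffusive protocol with the following property. On every connected graph with at most $N$ nodes, and for all $C^{m+1}$ inputs with values in $J$ and first $m+1$ derivatives bounded by $L$, every solution is bounded and $y_i(t)=\mathcal M(u(t))$ in uniform finite time. From then on, the first $m$ derivatives of $\mathcal M(u(t))$ are among the states of each agent.*

*Proof.* Theorem 8 with $g_i(y,t)=\psi(u_i(t),y)$ shows that (b) implies (c). Clearly (c) implies (a).

Assume (a), and let $\mathcal M(A)=\mathcal M(A')=c$. Take a protocol whose $N$ and $J$ accommodate the tuple $(A,A')$, and run it on a connected network with inputs $A$. The solution is bounded, so a sequence of its time shifts converges to a solution on which every $y_i$ is identically $c$. Do the same for $A'$.

Now join the two networks by one link and select the signals $(0,0)$ on it. The two solutions together solve the joined network, so (a) forces $\mathcal M(A,A')=c$. Thus (14) holds, and Lemma 9 gives (b). ∎

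## 10. Examples

**Example 1 (time-varying least squares).** Let $g_i(y,t)=H_i(t)^T(H_i(t)y-b_i(t))$. Suppose that $H_i$ and $b_i$ are of class $C^{m+1}$ with known bounds up to that order, and that $\frac1n\sum_iH_i^TH_i\succeq\sigma\mathrm I$. No single $H_i$ needs full column rank. By Theorem 8, every agent obtains the centralized least-squares solution and its first $m$ derivatives in finite time by transmitting $p$ numbers. Averaging the normal equations would take $p(p+3)/2$.

**Example 2 (a mean that cannot be tracked).** The arithmetic and geometric means on $(0,\infty)$ are regular and satisfy (14), so each can be tracked exactly. Their midpoint $\mathcal M$ is also regular. However,
$$
\mathcal M(1,9)=\mathcal M(4,4)=4,\qquad\mathcal M(1,9,4,4)=\tfrac94+\sqrt3\ne4 .
$$
Hence no diffusive protocol computes it in the sense of Theorem 10(a), already for $N=4$.

## 11. Conclusions

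Sharing only the estimate is compatible with exact finite-time dynamic consensus of any order from arbitrary initial states. The same communication suffices for zeros of smooth strongly monotone sums, and these include every regular mean that a diffusive protocol can compute without initialization.

The results assume undirected links, a known bound on the network size and isolated network changes. The gains are shown to exist through an ordered sequence of choices, but no numerical tuning or simulation is given. Accuracy under noise and sampling remains open. The closed loop is not homogeneous, and we do not claim that it retains the sampled precision reported for REDCHO in [1].

## Appendix A. Homogeneous differential inclusions

A set-valued map is *regular* if it is upper semicontinuous with nonempty compact convex values. We use the following closure property [17, §7]. A locally uniform limit of uniformly bounded solutions of a regular inclusion is a solution, even if their arguments and velocities carry perturbations that tend uniformly to zero.

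Fix weights $\rho_j\ge1$, the dilation $\Delta_\kappa=\operatorname{diag}(\kappa^{\rho_j})$ and the gauge $\|a\|_\rho=\max_j|a_j|^{1/\rho_j}$. Call $\dot a\in F(a)$ *homogeneous* if $F$ is regular, $0\in F(0)$ and $F(\Delta_\kappa a)=\kappa^{-1}\Delta_\kappa F(a)$ for all $\kappa>0$. Then $\Delta_\kappa a(t/\kappa)$ is a solution whenever $a(t)$ is.

A *past solution* is a bounded solution on $(-\infty,0]$. We call an inclusion *stable* if its only past solution is zero. Suppose a continuous $V\ge0$ is absolutely continuous along solutions, with $\dot V\le-W$ on $\{V>0\}$, where $W$ is continuous and positive there. Then $V\equiv0$ on past solutions, since otherwise $V$ would be unbounded backwards in time.

The next lemma is a form of standard results [8]. The time change in part (b) is that of [3].

**Lemma A.1.** *Let $\dot a\in F(a)$ be homogeneous and stable.*

*(a) Its solutions vanish in uniform finite time.*

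*(b) So do those of $\dot a\in F(a)-\operatorname{diag}(\rho_j)a$.*

*(c) For each $\varepsilon>0$, the solutions of $\dot a\in F(a+\nu(t))$ with $|\nu|\le\varepsilon$ lie in a fixed bounded set in uniform finite time.*

*Proof.* (a) There is $c\ge1$ with $\|a(t)\|_\rho\le c\|a(0)\|_\rho$ for all solutions and all $t\ge0$. Otherwise, dilating and shifting gives solutions on $[-t_k,0]$ with $\|a_k\|_\rho\le1$, $\|a_k(0)\|_\rho=1$ and $a_k(-t_k)\to0$. Extend them as constants to the left. Since $0\in F(0)$, a subsequence converges to a nonzero past solution, a contradiction.

Similarly, there is $T$ such that $\|a(0)\|_\rho\le1$ implies $\|a(T)\|_\rho\le1/2$. Otherwise, shifts of ever longer solutions would converge to a nonzero past solution. By dilation and iteration, $a(t)=0$ for $t\ge2T\|a(0)\|_\rho$.

(b) The function $\Delta_{e^t}a(t)$ solves the original inclusion in the time variable $e^t-1$.

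(c) By the closure property, for small enough $\nu$, solutions starting in $\{\|a\|_\rho\le1\}$ stay in $\{\|a\|_\rho\le2c\}$ on $[0,2T]$ and end in $\{\|a\|_\rho\le1/2\}$. For a given $\varepsilon$, the perturbation $\Delta_{1/\kappa}\nu$ is that small for all $\kappa$ above some $\kappa_0$. Dilating and iterating gives the ultimate bound $\|a\|_\rho\le2c\kappa_0$. ∎

The following is a homogeneous version of Tikhonov's theorem for inclusions; compare [18].

**Lemma A.2.** *Let $F,G,E$ be regular, and let*
$$
\dot a\in F(a,b),\qquad\dot b\in\lambda G(a,b)+E(a,b) \tag{19}
$$
*be homogeneous, with fixed weights, for every $\lambda>0$. Let $S(a)$ be nonempty compact sets with $S(0)=\{0\}$. Suppose that:*

1. *for each frozen $a$, the past solutions of $\dot b\in G(a,b)$ lie in $S(a)$;*
2. *the reduced inclusion $\dot a\in\operatorname{co}F(a,S(a))$ is stable.*

*Then (19) is stable for all sufficiently large $\lambda$.*

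*Proof.* Otherwise there are $\lambda_k\to\infty$ and nonzero past solutions $(a_k,b_k)$. After shifting and dilating, their gauge is at most $2$ on $(-\infty,0]$ and at least $1$ at time $0$. The $a_k$ are uniformly Lipschitz, so a subsequence converges locally uniformly to some $a$.

Fix $t\le0$. The functions $s\mapsto b_k(t+s/\lambda_k)$, $s\le0$, are uniformly Lipschitz, and each of their limit points is a past solution of $\dot b\in G(a(t),b)$. Hence $\operatorname{dist}(b_k(t),S(a(t)))\to0$.

By upper semicontinuity, the distance from $\dot a_k(t)$ to the compact convex set $\operatorname{co}F(a(t),S(a(t)))$ tends to zero for almost every $t$. Since $\dot a_k\to\dot a$ weakly on bounded intervals, Mazur's lemma shows that $a$ solves the reduced inclusion. Thus $a\equiv0$, and $b_k(0)\to0$ because $S(0)=\{0\}$. This contradicts the normalization at time $0$. ∎

## Appendix B. Convergence of the auxiliary chains

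*Proof of Lemma 1.* In each part the linear diagonal terms are the weights of a dilation. By Lemma A.1(b), it suffices to prove stability without these terms.

(i) We use the Fenchel–Young gaps of [3], which extend the construction in [11]. Work on $X=\mathbb 1^\perp$. For $0\le\mu<m$, let $\alpha_\mu=r_{\mu+1}/r_0$ and
$$
U_\mu(z)=\sum_{\{i,j\}\text{ link}}\frac{|z_i-z_j|^{1+\alpha_\mu}}{1+\alpha_\mu},\qquad\Psi_\mu(z)=\nabla U_\mu(z)=D\lceil D^Tz\rfloor^{\alpha_\mu}.
$$
Also let $U_{-1}(z)=|z|^2/2$ and $\Psi_{-1}(z)=z$. These functions are $C^1$, strictly convex and superlinear on $X$. So each $\Psi_\mu$ is a strictly monotone homeomorphism of $X$, whose inverse is the gradient of the convex conjugate $U_\mu^*$.

Finally, let $\Psi_m(z)=D\lceil D^Tz\rfloor^0+\varepsilon(\mathbb B\cap X)$ with $\varepsilon=1/(2\sqrt N)$. Connectedness gives $\|D^Tz\|_1\ge\max_iz_i-\min_iz_i\ge|z|/\sqrt N$ on $X$. Hence $z^Tv\ge\varepsilon|z|$ for all $v\in\Psi_m(z)$.

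For $j=m,\dots,0$, consider the inclusions
$$
\Sigma_j:\qquad\dot\xi_\mu\in\kappa_\mu\Big(\xi_{\mu+1}-\Psi_\mu\big(\Psi_{j-1}^{-1}(\xi_j)\big)\Big),\qquad j\le\mu\le m,
$$
with $\xi_{m+1}=0$ and $\kappa_m=1$. They are homogeneous with weights $r_\mu$. The inclusion $\Sigma_m$ is stable because $\frac d{dt}U_{m-1}^*(\xi_m)\le-\varepsilon|\Psi_{m-1}^{-1}(\xi_m)|$.

Suppose $\Sigma_{j+1}$ is stable. Apply Lemma A.2 to $\Sigma_j$ with $b=\xi_j$ and $\lambda=\kappa_j$. Write $z=\Psi_{j-1}^{-1}(b)$ and $z'=\Psi_j^{-1}(\xi_{j+1})$. Along the frozen system,
$$
\frac d{dt}\Big(U_{j-1}^*(b)-b^Tz'+U_{j-1}(z')\Big)=-(z-z')^T\big(\Psi_j(z)-\Psi_j(z')\big).
$$
The bracket on the left is nonnegative and vanishes only when $z=z'$, and the right-hand side is negative otherwise. So we may take $S=\{\Psi_{j-1}(z')\}$, and the reduced inclusion is $\Sigma_{j+1}$. Hence $\Sigma_j$ is stable for all large $\kappa_j$. As there are finitely many graphs, one $\kappa_j$ serves them all.

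In $\Sigma_0$, put $Z_\mu=\kappa_0\cdots\kappa_{\mu-1}\xi_\mu$ and $k_\mu=\kappa_0\cdots\kappa_\mu$. This gives the required system for inputs with $|Z_{m+1}|\le\varepsilon k_m$. Multiplying the state by $\theta^{m+1}$ replaces $k_\mu$ by $\theta^{\mu+1}k_\mu$, so any $\bar L$ can be accommodated.

(ii) We use induction on $q$, for all $\beta$ at once. For $q=0$, $|\xi_0|$ decreases at rate at least $1/\beta$ while it is positive. For $q\ge1$, let $\ell_1',\dots,\ell_q'$ be gains for order $q-1$ and uncertainty $\beta^2$. Consider
$$
\dot b\in\lambda\Big(\xi_1-[1/\beta,\beta]\lceil b\rfloor^{\frac q{q+1}}\Big),\qquad
\dot\xi_\mu\in\xi_{\mu+1}-\ell_\mu'[1/\beta,\beta]\lceil b\rfloor^{\frac{q-\mu}{q+1}},\quad1\le\mu\le q .
$$
Let $S$ be the compact interval of those $b$ for which $\xi_1\in[1/\beta,\beta]\lceil b\rfloor^{q/(q+1)}$. Outside $S$, all frozen velocities point strictly towards $S$. On $S$,
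$$
\lceil b\rfloor^{\frac{q-\mu}{q+1}}\subset[1/\beta,\beta]\,\lceil\xi_1\rfloor^{\frac{q-\mu}q},
$$
so the reduced inclusion is contained in the stable one of order $q-1$. Lemma A.2 gives stability for large $\lambda$. Putting $\xi_0=b/\lambda$ gives the required form. Multiplying the state by a constant, as in (i), gives $\ell_q$ any prescribed positive value.

(iii) By [9], a chain of $m+1$ integrators is globally finite-time stabilized by a bounded feedback that is continuous away from the origin and invariant under the dilation with weights $r_\mu$. At the origin it is understood in the Filippov sense. Multiplying the state by a constant normalizes its bound to $1$. ∎

*Proof of Lemma 7.* Let $e_{i,\mu}=\hat y_{i,\mu}-y^{*(\mu)}$ and $\tilde\zeta_{i,\mu}=\zeta_{i,\mu}-y^{*(\mu)}$, both with weight $r_\mu$. Let $\tilde\zeta_{i,m+1}$ stand for the set $L_*\mathbb B$, and let $e_\mu$ collect the $e_{i,\mu}$ of all agents. Define the compact convex sets
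$$
P_{i,0}=\vartheta\max_k|e_{k,0}|\,\mathbb B,\qquad P_{i,\mu+1}=\tilde\zeta_{i,\mu+1}-\lambda_\mu\operatorname{co}\lceil e_{i,\mu}-P_{i,\mu}\rfloor_2^{r_{\mu+1}/r_\mu}.
$$
For $1\le\mu\le m$, the set $P_{i,\mu}$ depends only on $(\tilde\zeta,e_0,\dots,e_{\mu-1})$, and it equals $\{0\}$ when these vanish. For $0\le j\le m$, let $\Xi_j$ be the homogeneous inclusion
$$
\begin{aligned}
\dot{\tilde\zeta}_{i,\mu}&\in\tilde\zeta_{i,\mu+1}-c_\mu\operatorname{co}\lceil\tilde\zeta_{i,0}-P_{i,0}\rfloor^{r_{\mu+1}/r_0},&&0\le\mu\le m,\\
\dot e_{i,\mu}&=e_{i,\mu+1},&&0\le\mu<j,\\
\dot e_{i,j}&\in P_{i,j+1}.
\end{aligned}
$$
Under the hypothesis of (ii), induction on $\mu$ gives $\pi_{i,\mu}-y^{*(\mu)}\in P_{i,\mu}$. So the errors solve $\Xi_m$, and (ii) follows from Lemma A.1(a) once $\Xi_m$ is shown to be stable.

Choose the $c_\mu$ so that the first line is stable when $P_{i,0}=\{0\}$. This is Levant's differentiator [7]. It is also covered, coordinatewise, by the proof of Lemma 1(ii) with $q=m$, $\beta=2$ and $c_m\ge2L_*$.

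For $\Xi_0$, apply Lemma A.2 with $b=e_0$, $\lambda=\lambda_0$ and $S=\{0\}$. Let $V=\max_k|e_{k,0}|$ and $\alpha=r_1/r_0$. If $|e_{i,0}|=V>0$ and $\nu\in P_{i,0}$, then $e_{i,0}^T(e_{i,0}-\nu)\ge(1-\vartheta)V^2$ and $|e_{i,0}-\nu|\le2V$. Along the frozen system this gives
$$
\dot V\le-(1-\vartheta)2^{\alpha-1}V^\alpha\qquad\text{on }\{V>0\}.
$$
The reduced inclusion is the stable differentiator, so $\Xi_0$ is stable for large $\lambda_0$.

For $\Xi_j$ with $j\ge1$, take $b=e_j$, $\lambda=\lambda_j$ and $S=\prod_iP_{i,j}$. Let $V_i=\operatorname{dist}(e_{i,j},P_{i,j})$ and $\alpha=r_{j+1}/r_j$. By convexity, when $V_i>0$ we have $\nabla V_i^T(e_{i,j}-\pi)\ge V_i$ for all $\pi\in P_{i,j}$. Along the frozen system this gives
$$
\dot V_i\le-V_i\,(V_i+\operatorname{diam}P_{i,j})^{\alpha-1}.
$$
The reduced inclusion is $\Xi_{j-1}$, so $\Xi_j$ is stable for large $\lambda_j$. At each step, one gain serves all $n\le N$. This proves (ii).

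For (i), the error inclusion with $v_i=y^*$ is homogeneous and contained in $\Xi_m$, hence stable. A general input enters it only by subtracting $v_i-y^*$ from the arguments $e_{i,0}$ and $\tilde\zeta_{i,0}$. Since $|v_i-y^*|\le2R_0$, Lemma A.1(c) bounds the errors, and the bounds on $y^*$ and its derivatives then bound the states. ∎
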